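\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{upright}{0.45\baselineskip}{0.45\baselineskip}
  {\normalfont}{}{\itshape}{:}{0.5em}{}
\theoremstyle{upright}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newenvironment{drproof}{\par\noindent\hspace*{1em}\textit{Proof: }}
 {\hfill$\blacksquare$\par}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\sB}{\mathsf B}
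\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sW}{\mathsf W}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\eqd}{\overset{\mathrm d}{=}}

\title{\bfseries The Cost of Moment Budgets in Regret-Optimal Control\\ under Distributional Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the semidefinite program (SDP) of Fiechtner and Blanchet
for regret-optimal LQR under drift also solves the Wasserstein problem
that motivates its Gelbrich budgets. For a single ambiguity ball, the
two distances give an affine policy the same worst-case regret under
every reference law. Under drift they do not. With kinetic-energy and
reach budgets in dimension at least two, the SDP is exact for all plants
and radii if and only if the reference law is elliptical. With any
positive persistence penalty, it is exact if and only if that law is
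Gaussian. For arbitrary reference laws and dimensions, the SDP value and
its controller are within a factor $2$ of the optimal affine Wasserstein
regret without the persistence penalty, and within $(1+2T^{1/3})^2$ with
it, where $T$ is the horizon. The order $T^{2/3}$ is sharp. For a
four-point law in the plane, the optimal Wasserstein regret is bounded,
while every SDP controller incurs Wasserstein regret of order $T^{2/3}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a linear-quadratic problem, the expected cost of an affine policy
depends only on the first two moments of the noise. Wasserstein
ambiguity is therefore usually handled through the Gelbrich distance
between moment pairs. This distance never exceeds the $2$-Wasserstein
distance, and the two agree within an elliptical family
\cite{gelbrich}. Ta\c{s}kesen et al.\ \cite{taskesen} and Nyl\"of et
al.\ \cite{nylof} use this relaxation to prove optimality of linear or
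affine policies for Gaussian and elliptical reference laws. If the
policy is affine to begin with, no assumption on the shape of the
reference law is needed. Nguyen et al.\ \cite[Prop.~1]{nguyen} show
that the moment pairs of a Wasserstein ball fill the whole Gelbrich
ball whenever the center has a nonsingular covariance. In particular,
the affine regret-optimal controllers for a common stage law in
\cite{fb_common,fb_journal} are the same under both distances.

Fiechtner and Blanchet \cite{fb} recently extended ex-ante
distributionally robust regret optimization (DRRO) to stage laws that
drift. A \emph{kinetic-energy} term compares consecutive laws, a
\emph{reach} term compares each law with the reference, and a
\emph{persistence} term compares partial sums of disturbances with their
nominal counterparts. All three use the Gelbrich distance, and the
optimal affine policy is computed by an SDP. The model is motivated by
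curves in Wasserstein space, and the authors note that their energy is
the Wasserstein energy along elliptical laws with a common generator.
However, each stage law now enters several comparisons at once, so the
result for one ball does not apply. The SDP may be guarding against
moment paths that no sequence of laws within the Wasserstein budgets can
produce.

Here we determine when this happens and how much it costs.
Theorem~\ref{thm:exact} characterizes the reference laws for which the
SDP value always equals the Wasserstein value. In dimension at least two
they are the elliptical laws if persistence is not penalized. If it is
penalized, they are the Gaussian laws in every dimension.
Theorem~\ref{thm:upper} gives a guarantee for all other reference laws,
including empirical ones. It does not depend on the dimension, the
plant, the radii, or the conditioning of the reference covariance. The
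loss is at most a factor $2$ without persistence and $O(T^{2/3})$ with
it. Theorem~\ref{thm:lower} shows that the order $T^{2/3}$ is attained,
both by the SDP value and by the actual performance of its controller.
The exponent has a simple source. A variance spike of size $k$ in the
middle of the horizon can be offset by $k$ quiet stages, at a Gelbrich
persistence cost of order $k^3/T$. For some reference laws this offset
is impossible in Wasserstein distance, and even a spike of size one
costs order $T$. The two costs balance at $k\asymp T^{2/3}$. To our
knowledge, these questions have not been considered before.

Some ingredients have precedents. Composing Gaussian optimal transport
maps around a loop produces a rotation. This holonomy goes back to
Uhlmann \cite{uhlmann}, and Abdelgalil and Georgiou \cite{holonomy}
show that loops generate the full rotation group. We need the further
fact that enough rotations arise from worst-case paths of
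\emph{optimal} controllers. The last step of Theorem~\ref{thm:exact} is
a characterization of the normal law by identically distributed linear
forms, in the tradition of P\'olya, Marcinkiewicz, and Linnik
\cite{klr}. Finally, the factor $2$ without persistence can also be
derived from the Araki--Yamagami inequality \cite{araki}. The main work
in the upper bound is the matrix inequality for the persistence term in
Theorem~\ref{thm:persistence}.

\emph{Notation.} We follow \cite{fb}. The semidefinite order is
$\succeq$, the Frobenius inner product and norm are
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$, and $\dist$ is Frobenius
distance to a set. Scalar functions, including $x_+=\max\{x,0\}$, act on
symmetric matrices through their eigenvalues. We write $*$ for
convolution, $\eqd$ for equality in law, $\sd$ for standard deviation,
and $e_1$ for the first coordinate vector. Sums over $t$ run from $0$ to
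$T-1$ unless indicated otherwise.

\section{Problem Formulation}\label{sec:problem}

\subsection{Plants, Policies, and Regret}

A \emph{plant} consists of dynamics $x_{t+1}=A_tx_t+B_tu_t+\Xi_tw_t$,
$0\le t<T$, a known initial state, and a quadratic cost. Here
$w_t\in\R^d$, while the state dimension and the control dimension $m$
are arbitrary. As in \cite{fb}, each $\Xi_t$ has full column rank, and
the control weights $M_t$ produced by the Riccati recursion are positive
definite. The disturbances are independent, with laws $\PP_t$, means
$\mu_t$, and covariances $\Sigma_t$. The reference law $\hat\PP$ has mean
$\hat\mu$ and covariance $\hat\Sigma\succ0$. Put $z_t=\mu_t-\hat\mu$,
$z=\col(z_0,\ldots,z_{T-1})$, and $\bS=(\Sigma_0,\ldots,\Sigma_{T-1})$.

A causal controller that knows $\PP=\bigotimes_t\PP_t$ adds a correction
$H_tz$ to the nominal LQR feedback. The matrix
$\cH=\col(H_0,\ldots,H_{T-1})$ is block upper triangular. An
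\emph{affine policy} $\pi=(g,F)$ instead adds
$g_t+\sum_{s<t}F_{ts}(w_s-\hat\mu)$, so $F$ is strictly block lower
triangular. By \cite[Thm.~1]{fb}, its excess expected cost over the
known-law controller is
\begin{equation}\label{eq:regret}
 \mathcal R(\pi;\PP)=\|g+(F-\cH)z\|_{\mathcal M}^2
   +\sum_t\langle\cA_t(F),\Sigma_t\rangle,\qquad
 \cA_t(F)=F_{:t}^\top\mathcal MF_{:t}\succeq0,
\end{equation}
where $\mathcal M=\diag(M_0,\ldots,M_{T-1})$ and $F_{:t}$ is the $t$th
block column.

Every block upper triangular $\cH$ arises from a plant with
$\mathcal M=I$. Indeed, take the state $(y,y')\in\R^{mT}\times\R^d$ with
$y_0=0$. At stage $t$, add $u_t$ to the $t$th block of $y$, subtract
$\cH_{:t}w_t$ from $y$, and set $y'_{t+1}=w_t$. The cost
$\|y_T\|^2=\|u-\cH w\|^2$ then has the required coefficients. We will
specify examples through $\cH$ in this way.

\subsection{Gelbrich and Wasserstein Drift}

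Let $\sW$ be the $2$-Wasserstein distance. For laws with moments
$(\mu,S)$ and $(\nu,U)$, the Gelbrich distance $\sG$ and the Bures
distance $\sB$ are given by
\[
 \sG^2=\|\mu-\nu\|^2+\sB^2(S,U),\qquad
 \sB^2(S,U)=\tr\bigl(S+U-2(U^{1/2}SU^{1/2})^{1/2}\bigr).
\]
Fix weights $a_t,b_t>0$ and $\eta\ge0$, and set $\PP_{-1}=\hat\PP$. For
$\sD\in\{\sG,\sW\}$, define
\begin{align*}
 \mathcal E_\sD(\PP)&=\sum_ta_t\,\sD^2(\PP_t,\PP_{t-1}),\\
 \mathcal L_\sD(\PP)&=\sum_tb_t\,\sD^2(\PP_t,\hat\PP)
  +\eta\sum_t\sD^2\bigl(\PP_0*\cdots*\PP_t,\hat\PP^{*(t+1)}\bigr).
\end{align*}
Given radii $\delta_{\mathcal E},\delta_{\mathcal L}>0$, let
$\mathcal P_\sD$ be the set of product laws with finite second moments,
$\mathcal E_\sD\le\delta_{\mathcal E}^2$, and
$\mathcal L_\sD\le\delta_{\mathcal L}^2$. Set
\[
 \mathfrak R_\sD(\pi)=\sup_{\PP\in\mathcal P_\sD}\mathcal R(\pi;\PP),
 \qquad
 V_\sD=\inf_{\pi\text{ affine}}\mathfrak R_\sD(\pi).
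\]
The choice $\sD=\sG$ is the model of \cite{fb}. The choice $\sD=\sW$
makes the same comparisons between the laws themselves. Since
$\sG\le\sW$ \cite{gelbrich}, we have
$\mathcal P_\sW\subseteq\mathcal P_\sG$ and
$\mathfrak R_\sW\le\mathfrak R_\sG$.

The Gelbrich budgets split into mean and covariance parts,
\[
 \mathcal E_\sG=z^\top Q_Ez+e(\bS),\qquad
 \mathcal L_\sG=z^\top Q_Lz+l(\bS),
\]
where $Q_E,Q_L\succ0$ and $e,l$ are the corresponding weighted sums of
squared Bures distances. We use three facts from \cite[Thm.~2]{fb} and
its proof. First, $V_\sG$ is attained and is the value of an SDP. We call
any minimizer of $\mathfrak R_\sG$ an \emph{SDP controller}. Second,
every SDP controller has $g=0$; we denote such policies by $F$. Third,
with $\cB(F)=(F-\cH)^\top\mathcal M(F-\cH)$,
\begin{equation}\label{eq:lift}
 \begin{aligned}
 \mathfrak R_\sG(F)=\max_{Z\succeq0,\ \Sigma_t\succeq0}\quad
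  &\langle\cB(F),Z\rangle+\sum_t\langle\cA_t(F),\Sigma_t\rangle\\
 \text{s.t.}\quad
  &\langle Q_E,Z\rangle+e(\bS)\le\delta_{\mathcal E}^2,\quad
   \langle Q_L,Z\rangle+l(\bS)\le\delta_{\mathcal L}^2.
 \end{aligned}
\end{equation}

\subsection{Representations of the Bures Distance}

For $X,Y\in\R^{d\times d}$, the Procrustes formula \cite{bhatia} states
that
\begin{equation}\label{eq:procrustes}
 \sB(XX^\top,YY^\top)=\min_{O^\top O=I}\|X-YO\|_F.
\end{equation}
The function $\sB^2$ is jointly convex \cite{nguyen} and positively
homogeneous, hence subadditive. In particular,
\begin{equation}\label{eq:subadd}
 \sB^2(S+R,U+R)\le\sB^2(S,U)\qquad(S,U,R\succeq0).
\end{equation}

We also need an integral form. Let $\phi(x)=x-\log(1+x)$ for $x>-1$. For
$\Lambda\succ0$ and $v>0$, let $G_v=\Lambda(\Lambda^2+v^2I)^{-1}$. Then
every symmetric $E\succeq-\Lambda$ satisfies
\begin{equation}\label{eq:logdet}
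 \sB^2(\Lambda+E,\Lambda)
 =\frac2\pi\int_0^\infty\tr\phi\bigl(G_v^{1/2}EG_v^{1/2}\bigr)\,dv.
\end{equation}
Indeed, the left side is
$\tr E-2[\tr(\Lambda^2+\Lambda^{1/2}E\Lambda^{1/2})^{1/2}-\tr\Lambda]$.
The classical formula $\pi\sqrt x=\int_0^\infty\log(1+x/v^2)\,dv$ turns
the bracket into
$\pi^{-1}\int_0^\infty\log\det(I+G_v^{1/2}EG_v^{1/2})\,dv$, while
$\frac2\pi\int_0^\infty G_v\,dv=I$ accounts for $\tr E$.

\section{Exactness of the SDP}\label{sec:exact}

Let $\xi$ have the centered reference law, and let
$\zeta=\hat\Sigma^{-1/2}\xi$. We call $\hat\PP$ \emph{elliptical} if
$O\zeta\eqd\zeta$ for every orthogonal $O$.

\begin{theorem}[Exact Reference Laws]\label{thm:exact}
Fix $T\ge4$, the reference law, and the weights $a_t,b_t,\eta$. The
following are equivalent.
\begin{enumerate}
\item[(i)] $V_\sW=V_\sG$ for every plant and all radii.
\item[(ii)] $\mathfrak R_\sW(\pi)=\mathfrak R_\sG(\pi)$ for every plant,
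all radii, and every affine policy $\pi$.
\item[(iii)] Either $\hat\PP$ is Gaussian, or $\eta=0$ and $\hat\PP$ is
elliptical, or $\eta=0$ and $d=1$.
\end{enumerate}
\end{theorem}

Thus exactness fails for every empirical reference law as soon as
$d\ge2$ or $\eta>0$. Since (i) concerns only optimal values, it is not
enough to exhibit a moment path that cannot be realized. The proof
constructs plants whose saddle points cover an open set of covariance
pairs.

\begin{drproof}
Assume (iii). Given a moment path, let $\PP_t$ be the law of
$\mu_t+\Sigma_t^{1/2}\zeta$. Any two such laws satisfy $\sW=\sG$. For
$d=1$, couple them through $\zeta$. For elliptical laws, use the coupling
$(X\zeta,YO\zeta)$ of the centered laws given by \eqref{eq:procrustes}.
In the Gaussian case the convolutions belong to the same family. Hence
$\mathcal P_\sW$ and $\mathcal P_\sG$ have the same moment paths, and
\eqref{eq:regret} gives (ii). Clearly (ii) implies (i). Now assume (i).

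\emph{An open set of covariance pairs.} The convex function $e+l$ is
smooth near the constant nominal path, where its gradient vanishes. Its
Hessian there is positive definite, by \eqref{eq:logdet} applied to the
reach terms. Take small symmetric matrices $\cA_0,\cA_1$, set $\cA_t=0$
for $t\ge2$, and let
\[
 \Phi(\bS)=\sum_t\langle\cA_t,\Sigma_t\rangle-e(\bS)-l(\bS).
\]
By the inverse function theorem, $\Phi$ has a critical point $\bS^\star$
near the nominal path, with every $\Sigma_t^\star\succ0$. It is the
unique maximizer, because $\Phi$ is concave with negative definite
Hessian there. The Jacobian of
$(\cA_0,\cA_1)\mapsto(\Sigma_0^\star,\Sigma_1^\star)$ is a principal
block of the inverse Hessian of $e+l$, so it is invertible. Put
$\Gamma=Q_E+Q_L$ and fix a sufficiently small $\epsilon>0$ with
$2\epsilon I\preceq\Gamma$. As $\cA_0,\cA_1$ range over
$0\prec\cA_i\prec\epsilon I$, the pairs
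$(\Sigma_0^\star,\Sigma_1^\star)$ fill a nonempty bounded open set
$\mathcal O$.

\emph{A plant for each pair.} Fix such $\cA_0,\cA_1$. Let $m=dT$, and
choose $R\in\R^{m\times2d}$ with $R^\top R=\diag(\cA_0,\cA_1)$. Define
$J_0z=\col(z_0,z_1)$, $J_1z=\col(z_2,z_3)$, and $N=R(J_0-J_1)$. Then
$N^\top N\preceq\Gamma$. Take the plant with $\mathcal M=I$ and
\[
 H_0=(\Gamma-N^\top N)^{1/2},\qquad H_2=RJ_1,\qquad
 H_t=0\quad(t\ne0,2).
\]
Let $F^\star$ have block row $RJ_0$ at time $2$ and zero rows otherwise.
Then $\cB(F^\star)=\Gamma$ and $\cA_t(F^\star)=\cA_t$. With
$S=\diag(\Sigma_0^\star,\Sigma_1^\star)$, set
\[
 Z=(J_0+2J_1)^\top S(J_0+2J_1),\quad
 \delta_{\mathcal E}^2=\langle Q_E,Z\rangle+e(\bS^\star),\quad
 \delta_{\mathcal L}^2=\langle Q_L,Z\rangle+l(\bS^\star).
\]
The point $(Z,\bS^\star)$ is feasible in \eqref{eq:lift}, and the
objective at this point separates over the block rows of $F$. Row $0$ is
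zero by causality, and rows with $H_t=0$ are minimized at zero. Row $2$
has the form $YJ_0$ and contributes
$\|(Y-2R)S^{1/2}\|_F^2+\|YS^{1/2}\|_F^2$, which is minimized at $Y=R$.
Thus $F^\star$ minimizes this objective, and
\begin{equation}\label{eq:saddle}
 V_\sG\ge\langle\Gamma,Z\rangle+\sum_t\langle\cA_t,\Sigma_t^\star\rangle
 =\delta_{\mathcal E}^2+\delta_{\mathcal L}^2+\Phi(\bS^\star).
\end{equation}
On the other hand, \eqref{eq:regret} gives
\[
 \mathcal R(F^\star;\PP)=\mathcal E_\sG(\PP)+\mathcal L_\sG(\PP)+\Phi(\bS).
\]
On $\mathcal P_\sW$, each of these three terms is at most its counterpart
in \eqref{eq:saddle}. By (i), $\mathfrak R_\sW(F^\star)\ge V_\sG$, so
along some sequence $\PP^k\in\mathcal P_\sW$ all three converge to their
counterparts. The covariances are bounded by the reach budget, so
$\bS^k\to\bS^\star$. Moreover,
$\mathcal E_\sG\le\mathcal E_\sW\le\delta_{\mathcal E}^2$, and likewise
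for $\mathcal L$. Hence $\sW^2-\sG^2\to0$ in every comparison that has
positive weight.

\emph{Identities in law.} For $S,U\succ0$, let $\Theta(S,U)$ be the
unique positive definite solution of $\Theta S\Theta=U$. It is
continuous in $(S,U)$, and $\sB^2(S,U)=\tr(S+U-2\Theta S)$. For jointly
distributed centered vectors $y,y'$ with covariances $S,U$, expanding the
squares gives
\[
 \E\|y-y'\|^2-\sB^2(S,U)=\E\|\Theta^{-1/2}(y'-\Theta y)\|^2.
\]
Applying this to an optimal coupling shows that laws $\QQ,\QQ'$ with
these covariances and centered versions $\QQ_c,\QQ'_c$ satisfy
\begin{equation}\label{eq:stability}
 \sW^2(\QQ'_c,\Theta_\#\QQ_c)
 \le\lambda_{\max}(\Theta)\,\bigl(\sW^2-\sG^2\bigr)(\QQ,\QQ'),
\end{equation}
where $\Theta_\#$ denotes the image law. Put
\[
 \Theta_i=\Theta(\hat\Sigma,\Sigma_i^\star)\quad(i=0,1),\qquad
 \Theta_{01}=\Theta(\Sigma_0^\star,\Sigma_1^\star),\qquad
 \bar\Theta=\Theta(2\hat\Sigma,\Sigma_0^\star+\Sigma_1^\star).
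\]
By \eqref{eq:stability} for the reach terms, the centered version of
$\PP_i^k$ converges in $\sW$ to the law of $\Theta_i\xi$. Now apply
\eqref{eq:stability} to the energy and persistence terms at $t=1$ and
let $k\to\infty$. With $\xi'$ an independent copy of $\xi$, we obtain
\begin{align}
 \Theta_{01}\Theta_0\xi&\eqd\Theta_1\xi,\label{eq:triangle}\\
 \Theta_0\xi+\Theta_1\xi'&\eqd\bar\Theta(\xi+\xi')
   \qquad\text{if }\eta>0.\label{eq:sum}
\end{align}
These identities hold for every pair in $\mathcal O$.

\emph{Ellipticity.} Let $X_i=\Theta_i\hat\Sigma^{1/2}$ and
$O=X_1^{-1}\Theta_{01}X_0$. By \eqref{eq:triangle}, $O\zeta\eqd\zeta$,
so $O$ is orthogonal. Since
$O^\top X_1^\top X_0=X_0^\top\Theta_{01}X_0\succ0$, it is the orthogonal
polar factor of
\[
 X_1^\top X_0=\hat\Sigma^{1/2}\Theta_1\Theta_0\hat\Sigma^{1/2}.
\]
The pairs $(\Theta_0,\Theta_1)$ fill an open set of positive definite
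pairs. Write one of them as $\Theta_1=UU^\top$ and
$\Theta_0=U^{-\top}\Delta U^{-1}$, with $\Delta$ positive and diagonal.
After a small perturbation, $\Delta$ has distinct entries. Every real
matrix near $\Theta_1\Theta_0=U\Delta U^{-1}$ then has a real
diagonalization with factors near $U$ and $\Delta$. Hence the products
$\Theta_1\Theta_0$ cover an open subset of $\R^{d\times d}$. Polar
decomposition is a homeomorphism, so the matrices $O$ cover a nonempty
open subset of $\mathrm{SO}(d)$. This group is connected, so all of it
preserves the law of $\zeta$. If $d\ge2$, the characteristic function of
$\zeta$ is therefore radial, and $\hat\PP$ is elliptical. This proves
(iii) when $\eta=0$.

\emph{Normality.} Let $\eta>0$, and define
$\chi(x)=\log\E\exp(\mathrm i\sqrt x\,\zeta_1)$ for small $x\ge0$. For
$\Theta\succ0$, the first coordinate of $\Theta\xi$ is distributed as
$(\Theta\hat\Sigma\Theta)_{11}^{1/2}\zeta_1$. This follows from
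ellipticity if $d\ge2$ and is immediate if $d=1$. With
$\alpha=(\Sigma_0^\star)_{11}$ and $\beta=(\Sigma_1^\star)_{11}$,
identity \eqref{eq:sum} gives
\[
 \chi(\alpha x)+\chi(\beta x)=2\chi\bigl((\alpha+\beta)x/2\bigr)
\]
for all small $x>0$ and all $(\alpha,\beta)$ in an open set.
Differentiating in $\alpha$ and in $\beta$ yields
$\chi'(\alpha x)=\chi'(\beta x)$. Choosing $\alpha\ne\beta$, we find
$\lambda\in(0,1)$ with $\chi'(x)=\chi'(\lambda^jx)$ for all $j\ge1$ and
small $x>0$. Since $\zeta_1$ has mean zero and variance one,
$\chi'(0+)=-1/2$. Thus $\chi(x)=-x/2$ near zero. It follows that
$\zeta_1$ has all the moments of a standard normal variable, and so is
one. By ellipticity, or because $d=1$, the law $\hat\PP$ is Gaussian.
\end{drproof}

\begin{remark}[One Budget]
With the kinetic-energy term alone, or the reach term alone, the two
models agree for every reference law. Take $w_t\eqd\mu_t+X_t\zeta$ with
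$X_tX_t^\top=\Sigma_t$ and $X_{-1}=\hat\Sigma^{1/2}$. Use
\eqref{eq:procrustes} to align $X_t$ with $X_{t-1}$ in the first case
and with $X_{-1}$ in the second. The obstruction at $\eta=0$ comes from
the triangles formed by the two terms together.
\end{remark}

\section{Regret Bounds for General Reference Laws}\label{sec:upper}

To compare the two models, we will add independent noise to the
reference law. The noise must cover the part of each covariance that
exceeds a multiple of $\hat\Sigma$. We measure this part by the distance
of a factor of $\Sigma_t$ from the compact convex set
\[
 \cK_\rho=\{P\in\R^{d\times d}:PP^\top\preceq\rho\hat\Sigma\}.
\]

\subsection{Persistence and Covariance Spikes}

A stage can lower the cumulative covariance mismatch by at most
$\hat\Sigma$. Large spikes therefore cannot be offset quickly. The next
result quantifies this for any number of spikes in any directions.

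\begin{theorem}[Persistence Inequality]\label{thm:persistence}
Let $0<\tau\le1$ and $\rho=1+2\tau T$. If $X_t\in\R^{d\times d}$ and
$\Sigma_t=X_tX_t^\top$ for $0\le t<T$, then
\begin{equation}\label{eq:persistence}
 \phi(\tau)\sum_t(T-t)\dist^2(X_t,\cK_\rho)
 \le\sum_t\sB^2\Bigl(\sum_{s\le t}\Sigma_s,(t+1)\hat\Sigma\Bigr).
\end{equation}
\end{theorem}

\begin{drproof}
Put $\Lambda=T\hat\Sigma$, $r=\rho/T=2\tau+1/T$, and
$E_t=\sum_{s\le t}(\Sigma_s-\hat\Sigma)$. Add $(T-t-1)\hat\Sigma$ to both
arguments of the $t$th Bures distance. By \eqref{eq:subadd}, the right
side of \eqref{eq:persistence} is at least
$\sum_t\sB^2(\Lambda+E_t,\Lambda)$. In view of \eqref{eq:logdet}, it
suffices to prove that
\begin{equation}\label{eq:time}
 \phi(\tau)\sum_t(T-t)\tr(X_t^\top G_vX_t-rI)_+
 \le\sum_t\tr\phi\bigl(G_v^{1/2}E_tG_v^{1/2}\bigr)
\end{equation}
for every $v>0$, and that every $X\in\R^{d\times d}$ satisfies
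\begin{equation}\label{eq:scale}
 \dist^2(X,\cK_\rho)\le\frac2\pi\int_0^\infty\tr(X^\top G_vX-rI)_+\,dv.
\end{equation}

For \eqref{eq:time}, set $Y_t=G_v^{1/2}E_tG_v^{1/2}$ and
$S_t=G_v^{1/2}\Sigma_tG_v^{1/2}$. The matrices $S_t$ and
$X_t^\top G_vX_t$ have the same eigenvalues. Since
$G_v^{1/2}\hat\Sigma G_v^{1/2}\prec I/T$, we have
\begin{equation}\label{eq:recursion}
 Y_{-1}=0,\qquad Y_t\succ-I,\qquad Y_{t-1}+S_t\preceq Y_t+I/T.
\end{equation}
Let $c(x)$ be the point of $[-\tau,\tau+1/T]$ nearest to $x$, and let
$h(x)=x-c(x)$. Both functions are nondecreasing and $1$-Lipschitz, and
the range of $c$ has length $r$. For symmetric $Y$ and $S\succeq0$, we
claim that
\begin{equation}\label{eq:jump}
 \tr h(Y+S)\ge\tr h(Y)+\tr(S-rI)_+.
\end{equation}
If $S$ has rank one, the eigenvalues of $Y$ and $Y+S$ interlace. Thus
$\tr c$ increases by at most $r$, and $\tr h$ increases by at least
$\max\{\tr S-r,0\}$. The general case follows by adding the spectral
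components of $S$ one at a time.

Let $n_t$ count the eigenvalues of $Y_t$ outside $[-\tau,\tau]$. The
difference $h(x+1/T)-h(x)$ is at most $1/T$ and vanishes for
$|x|\le\tau$. Since $\tr h$ is monotone in the semidefinite order,
\eqref{eq:recursion} and \eqref{eq:jump} give
\[
 \tr(S_t-rI)_+\le\tr h(Y_t)-\tr h(Y_{t-1})+n_t/T.
\]
Multiply by $T-t$, sum by parts, and use $h(x)\le(x-\tau)_+$ to obtain
\[
 \sum_t(T-t)\tr(S_t-rI)_+\le\sum_t\bigl[\tr(Y_t-\tau I)_++n_t\bigr].
\]
An eigenvalue $x<-\tau$ contributes $1$ to the bracket, and
$\phi(x)\ge\phi(|x|)\ge\phi(\tau)$. An eigenvalue $x>\tau$ contributes
$1+x-\tau\le x/\tau\le\phi(x)/\phi(\tau)$, by convexity and $\phi(0)=0$.
The other eigenvalues contribute nothing, and $\phi\ge0$. This proves
\eqref{eq:time}.

For \eqref{eq:scale}, write
$\cK_\rho=\{P:P^\top\Lambda^{-1}P\preceq rI\}$. The constraint is matrix
convex and $P=0$ is a Slater point. Hence there is a multiplier
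$N=\sum_j\nu_jq_jq_j^\top\succeq0$, with $(q_j)$ an orthonormal basis,
such that
\begin{align}
 \dist^2(X,\cK_\rho)
 &=\min_P\bigl\{\|X-P\|_F^2+\langle N,P^\top\Lambda^{-1}P-rI\rangle\bigr\}
 \notag\\
 &=\sum_j\nu_j\bigl[q_j^\top X^\top(\Lambda+\nu_jI)^{-1}Xq_j-r\bigr].
 \label{eq:dualdist}
\end{align}
The second line follows by minimizing separately over the vectors
$Pq_j$. For $y\ge0$ we have $\arctan y\ge y/(1+2y/\pi)$. Indeed, the
difference vanishes at $0$ and at infinity, and its derivative changes
sign once, from positive to negative. Taking $y=\pi\nu/(2\lambda)$ for
each eigenvalue $\lambda$ of $\Lambda$ gives
\[
 \nu(\Lambda+\nu I)^{-1}\preceq\frac2\pi\int_0^{\pi\nu/2}G_v\,dv
 \qquad(\nu\ge0).
\]
The $j$th term of \eqref{eq:dualdist} is therefore at most
\[
 \frac2\pi\int_0^{\pi\nu_j/2}q_j^\top(X^\top G_vX-rI)q_j\,dv
 \le\frac2\pi\int_0^\infty q_j^\top(X^\top G_vX-rI)_+q_j\,dv.
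\]
Summing over $j$ proves \eqref{eq:scale}.
\end{drproof}

\subsection{Comparison of Worst-Case Regrets}

Define the strength of persistence relative to reach, and the comparison
factor, by
\[
 \omega=\eta\max_t\frac{T-t}{b_t},\qquad
 C=\min\bigl\{2+\omega,\ (1+2T^{1/3})^2\bigr\}.
\]

\begin{theorem}[Regret Comparison]\label{thm:upper}
For every reference law with $\hat\Sigma\succ0$, every plant, all weights
and radii, and every affine policy $\pi$,
\begin{equation}\label{eq:comparison}
 \mathfrak R_\sW(\pi)\le\mathfrak R_\sG(\pi)\le C\,\mathfrak R_\sW(\pi).
\end{equation}
Consequently, every SDP controller $F$ satisfies
$V_\sW\le\mathfrak R_\sW(F)\le V_\sG\le C\,V_\sW$.
\end{theorem}

\begin{drproof}
Only the second inequality in \eqref{eq:comparison} needs proof. Fix
$\PP\in\mathcal P_\sG$ and parameters $\rho\ge1$, $0<\theta\le1$. Starting
from $X_{-1}=\hat\Sigma^{1/2}$, use \eqref{eq:procrustes} to choose $X_t$
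with $X_tX_t^\top=\Sigma_t$ and
$\|X_t-X_{t-1}\|_F=\sB(\Sigma_t,\Sigma_{t-1})$. Let $\Pi$ be the
Frobenius projection onto $\cK_\rho$, and set $D_t=X_t-\Pi(X_t)$. The map
$I-\Pi$ is nonexpansive, and $\cK_\rho$ contains $\hat\Sigma^{1/2}O$ for
every orthogonal $O$. Hence
\begin{equation}\label{eq:residual}
 D_{-1}=0,\qquad
 \|D_t-D_{t-1}\|_F\le\sB(\Sigma_t,\Sigma_{t-1}),\qquad
 \|D_t\|_F\le\sB(\Sigma_t,\hat\Sigma).
\end{equation}

Let $\PP'_t$ be the law of $\mu_t+\xi+\sqrt\theta D_t\gamma$, where $\xi$
has the centered reference law and $\gamma\sim\mathcal N(0,I_d)$ is
independent of $\xi$. Put $\PP'=\bigotimes_t\PP'_t$. Its means are
$\mu_t$ and its covariances are
$\Sigma'_t=\hat\Sigma+\theta D_tD_t^\top$. For $y\in\R^d$, the
Cauchy--Schwarz inequality gives
\[
 y^\top\Sigma_ty
 \le\bigl(\sqrt\rho\,\|\hat\Sigma^{1/2}y\|+\|D_t^\top y\|\bigr)^2
 \le(\rho+1/\theta)\,y^\top\Sigma'_ty.
\]
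By \eqref{eq:regret},
$\mathcal R(\pi;\PP)\le(\rho+1/\theta)\mathcal R(\pi;\PP')$.

It remains to choose $\rho,\theta$ so that $\PP'\in\mathcal P_\sW$. For
the energy and reach terms, couple the laws through the same pair
$(\xi,\gamma)$. For the persistence terms, use independent copies of this
pair at different stages. With \eqref{eq:residual}, these couplings give
$\mathcal E_\sW(\PP')\le\mathcal E_\sG(\PP)$ and
\begin{equation}\label{eq:budget}
 \mathcal L_\sW(\PP')\le z^\top Q_Lz
  +\theta\sum_t\bigl(b_t+\eta(T-t)\bigr)\|D_t\|_F^2.
\end{equation}
If $\rho=1$ and $\theta=1/(1+\omega)$, then \eqref{eq:residual} bounds the
last term by the reach part of $l(\bS)$. This gives the factor
$2+\omega$. Alternatively, take $\tau=T^{-1/3}$, $\rho=1+2\tau T$, and
$\theta=\phi(\tau)$. Then \eqref{eq:residual} bounds the terms containing
$b_t$ by the reach part of $l(\bS)$, and Theorem~\ref{thm:persistence}
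bounds those containing $\eta$ by the persistence part. Since
$\phi(\tau)=\int_0^\tau x/(1+x)\,dx\ge\tau^2/(2+2\tau)$, the factor is
\[
 \rho+1/\theta\le1+4T^{2/3}+2T^{1/3}\le(1+2T^{1/3})^2.
\]
In both cases $\PP'\in\mathcal P_\sW$. Taking the supremum over $\PP$
proves \eqref{eq:comparison}.
\end{drproof}

\begin{remark}[Portfolio Liquidation]
If $d=1$ or $\hat\PP$ is elliptical, $2+\omega$ improves to $1+\omega$.
Take $\theta=1/(1+\omega)$ and
$\Sigma'_t=(1-\theta)\hat\Sigma+\theta\Sigma_t\succeq\theta\Sigma_t$, and
use the laws of $\mu_t+(\Sigma'_t)^{1/2}\zeta$. Their energy and reach
terms satisfy $\sW=\sG$. By joint convexity, the covariance parts of
these terms are at most $\theta$ times the original ones. As in
\eqref{eq:budget}, persistence adds at most $\omega$ times the new reach
part. The liquidation experiment of \cite{fb} has $19$ scalar
innovations, $b_t=1/19$, and $\eta=1/2470$, so $\omega=361/2470<0.15$.
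Its SDP controller is thus within $15\%$ of the optimal affine
Wasserstein regret for every reference law with the stated moments.
\end{remark}

\section{Worst-Case Reference Laws}\label{sec:lower}

We now show that the order $T^{2/3}$ cannot be improved. In the example,
the second coordinate of a nominal partial sum determines its first
coordinate. This prevents optimal transport from offsetting extra
variance at one stage against reduced variance at others.

\begin{theorem}[Sharpness]\label{thm:lower}
There are absolute constants $c_0>0$ and $T_0$ with the following
property. For all $T\ge T_0$ and $d\ge2$, there are a plant with scalar
control, weights, radii, and a reference law with $2^d$ atoms such that
\[
 V_\sW\le18,\qquad V_\sG\ge T^{2/3},\qquad
 \mathfrak R_\sW(F)\ge c_0T^{2/3}\quad\text{for every SDP controller }F.
\]
\end{theorem}

\begin{drproof}
Let $\sigma_1,\ldots,\sigma_d$ be independent uniform signs, and let
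$\hat\PP$ be the law of
\[
 \xi=\bigl(\sigma_1,\ 4T(\sigma_1+2T\sigma_2),\ \sigma_3,\ldots,\sigma_d\bigr).
\]
Its covariance is positive definite. A Schur complement gives
$\hat\Sigma\succeq\nu e_1e_1^\top$ with $\nu=4T^2/(1+4T^2)$. Put
$s=\lfloor T/2\rfloor-1$ and $n=T-s-1\ge T/2$, and choose
\[
 a_t=\eta=1,\qquad
 b_t=\begin{cases}T^2,&t<s,\\1,&t\ge s,\end{cases}\qquad
 \delta_{\mathcal L}^2=T,\qquad\delta_{\mathcal E}^2=4T.
\]
The triangle inequality gives $\mathcal E_\sD\le4\mathcal L_\sD$, so the
energy constraint is redundant in both models. Write
$c_t=\sum_{r\le t}z_{r,1}$. Take $\mathcal M=I$, and let the only nonzero
row of $\cH$ be
\[
 H_{s+1}z=-\sum_{r>s}\frac{T-r}{n}\,z_{r,1}=c_s-\frac1n\sum_{t>s}c_t.
\]

\emph{The Wasserstein value.} Consider the policy whose only nonzero
coefficient is $F_{s+1,s}=e_1^\top$. Its regret under
$\PP\in\mathcal P_\sW$ is
\begin{equation}\label{eq:simple}
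 \Bigl(\frac1n\sum_{t>s}c_t-c_{s-1}\Bigr)^2+\sd(w_{s,1})^2.
\end{equation}
The budget gives $\sum_{r<s}\|z_r\|^2\le1/T$ and $\sum_tc_t^2\le T$. So
the first term is at most $(\sqrt2+1)^2\le9$.

For the second term, take optimal couplings $(w_r,\xi_r)$ of $\PP_r$ and
$\hat\PP$, independently over $r$, and set $\Delta_r=w_r-\xi_r$. Let
$\beta_t=\sW(\PP_0*\cdots*\PP_t,\hat\PP^{*(t+1)})$. The budget gives
$\sum_r\|\Delta_r\|_{L^2}^2\le T$ and $\sum_t\beta_t^2\le T$. In
particular, $\beta_t\le\sqrt2$ for some $t>s$. On an extended probability
space, let $y\sim\hat\PP^{*(t+1)}$ be optimally coupled with
$\sum_{r\le t}w_r$. Then $J=y-\sum_{r\le t}\xi_r$ satisfies
\[
 \|J\|_{L^2}\le\beta_t+\sum_r\|\Delta_r\|_{L^2}\le\sqrt2+T\le2T.
\]
As $J$ is a difference of two atoms of $\hat\PP^{*(t+1)}$, we have
$(J_1,J_2)=(2i,\,8T(i+2Tj))$ for integers $i,j$ with $|i|\le T$. Since
$|i+2Tj|\ge|i|$, it follows that $|J_1|\le|J_2|/(4T)$, and so
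$\|J_1\|_{L^2}\le1/2$. By independence,
\[
 \sd(\Delta_{s,1})\le\sd\Bigl(\sum_{r\le t}\Delta_{r,1}\Bigr)
 \le\beta_t+\|J_1\|_{L^2}\le2.
\]
Thus $\sd(w_{s,1})\le3$, and \eqref{eq:simple} gives $V_\sW\le18$.
Theorem~\ref{thm:upper} now yields $V_\sG\le99\,T^{2/3}$ for large $T$.

\emph{The SDP value.} Fix an SDP controller $F$. For $\lambda\in[0,1]$
and $\theta\ge0$, define
\begin{align*}
 q(\lambda)&=\max\bigl\{\|(\lambda F-\cH)z\|^2:z^\top Q_Lz\le T\bigr\},\\
 \psi(\theta)&=\max\Bigl\{\sum_t\langle\cA_t(F),\Sigma_t\rangle:
   \Sigma_t\succeq0,\ l(\bS)\le\theta T\Bigr\}.
\end{align*}
The function $q$ is continuous, and $\psi$ is concave because $l$ is
convex. Splitting the budget between means and covariances gives
\begin{equation}\label{eq:split}
 \mathfrak R_\sG(\lambda F)
 =\max_{0\le\theta\le1}\bigl\{(1-\theta)q(\lambda)+\lambda^2\psi(\theta)\bigr\}.
\end{equation}
Let $f=F_{s+1,s}e_1$. The mean path with
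$z_s=-z_{s+1}=\sqrt{T/3}\,e_1$ and all other entries zero has
$z^\top Q_Lz=T$. Hence $(1-f)^2T/3\le V_\sG\le99\,T^{2/3}$. So $f\to1$ as
$T\to\infty$, uniformly over $d$ and the choice of $F$.

Now fix $\theta>0$ and put $k=\lfloor(5\theta T^2)^{1/3}\rfloor$, which is
at most $n$ for large $T$. Consider the covariance path
\[
 \Sigma_s=\hat\Sigma+k\nu e_1e_1^\top,\qquad
 \Sigma_{s+j}=\hat\Sigma-\nu e_1e_1^\top\quad(1\le j\le k),
\]
with $\Sigma_t=\hat\Sigma$ otherwise. By \eqref{eq:subadd}, we may bound
each Bures term by removing the common multiple of
$\hat\Sigma-\nu e_1e_1^\top$ from its arguments. This leaves scalar
distances. Using $(\sqrt{x+j}-\sqrt x)^2\le\min\{j,\,j^2/(4x)\}$, we get
\[
 l(\bS)\le2k+\sum_{j=1}^k\frac{j^2}{4(s+1)}
 =\bigl(\tfrac56+o(1)\bigr)\theta T.
\]
Therefore, for each fixed $\theta>0$ and all large $T$,
\begin{equation}\label{eq:spike}
 \psi(\theta)\ge k\nu f^2\ge\theta^{1/3}T^{2/3}.
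\end{equation}
In particular, $V_\sG\ge\psi(1)\ge T^{2/3}$.

\emph{The SDP controller.} Apply \eqref{eq:spike} with $\theta=10^6$.
Since $\psi(1)\le99\,T^{2/3}$,
\[
 \kappa:=\frac{\psi(10^6)-\psi(1)}{10^6-1}\ge10^{-6}\,T^{2/3}.
\]
Concavity gives $\psi(\theta)\le\psi(1)-(1-\theta)\kappa$ for
$0\le\theta\le1$. Suppose that $q(1)<\kappa$. Then
$q(\lambda)\le\lambda^2\kappa$ for some $\lambda<1$, and \eqref{eq:split}
gives
\[
 \mathfrak R_\sG(\lambda F)\le\lambda^2\psi(1)<\psi(1)\le\mathfrak R_\sG(F).
\]
This contradicts the optimality of $F$, so $q(1)\ge\kappa$. Finally, if
every $\PP_t$ is a translate of $\hat\PP$, then $\sW=\sG$ in every
comparison. Thus each $z$ with $z^\top Q_Lz\le T$ occurs in
$\mathcal P_\sW$, and $\mathfrak R_\sW(F)\ge q(1)\ge\kappa$.
\end{drproof}

The last step shows how the controller is harmed. It discounts a useful
observation to protect against a variance spike that the Wasserstein
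budgets rule out. The resulting bias is then exploited by mean shifts,
which are admissible in both models.

\section{Conclusion}\label{sec:conclusion}

For $T\ge4$, the drift SDP solves the affine Wasserstein problem for all
plants and radii precisely when the reference law is Gaussian or, in the
absence of a persistence penalty, elliptical or scalar. For every other
reference law it loses at most a constant factor if the persistence
weight is moderate relative to the reach weights. With unrestricted
weights, the worst loss has order $T^{2/3}$ in every dimension $d\ge2$.
Our lower bound uses a reference law that depends on $T$. We have not
determined the order of the loss for a fixed reference law or for $d=1$,
nor the best constant at $\eta=0$.

\end{document}
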